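# Groupwise Contraction Rates and Exact Consistency Thresholds for Boosted Hierarchical Dirichlet Process Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hierarchical Dirichlet process (HDP) mixtures let several samples share latent features, and these samples often differ greatly in size. The available posterior contraction rates, for the HDP and for its boosted version with a Pitman–Yor parent, deteriorate quickly as the largest sample size $n_\vee$ grows. We show that a group of size $n_i$ is learned at a rate determined by its own smoothness and by the effective sample size $n_i/(\log n_i+L)$. For the boosted model $L=\log\log n_\vee$, whatever the data in the other groups. For the HDP the same holds if the other groups are supersmooth, and $L=\log n_\vee$ in general. These results are sharp in the worst case. We exhibit densities at which the posterior is consistent if and only if $L=o(n_i)$, and densities at which the slowdown is attained up to logarithms of the effective sample size. In particular, there are data for which the HDP is inconsistent while every Pitman–Yor parent with positive discount retains the single-sample rate.

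**Keywords:** Bayesian asymptotics, hierarchical Dirichlet process, inconsistency, partial exchangeability, Pitman–Yor process, posterior contraction rates, unbalanced samples.

## 1. Introduction

A main reason for modeling several populations jointly is that small samples may profit from large ones. In the hierarchical Dirichlet process (HDP) of Teh et al. (2006), information passes between groups through a common random parent distribution. Replacing the Dirichlet parent by a Pitman–Yor process gives one of the hierarchical processes of Camerlenghi et al. (2019), which Catalano et al. (2022) named the boosted HDP (bHDP). The parent can also transmit harm: a very large sample may leave it with almost no mass on the features that a small sample needs.

The closest earlier work is Catalano et al. (2022), who obtained joint contraction rates for bHDP Gaussian mixtures on $\mathbb R^d$ with a fixed number of groups. Let $n_\wedge$ and $n_\vee$ be the smallest and largest sample sizes. Their main theorem assumes that all true densities are supersmooth with tail parameter at least $r_0$, and gives the rate
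$$n_\wedge^{-1/2}(\log n_\vee)^{(d+d/r_0+2)/2}$$
provided that $n_\vee\lesssim\exp(n_\wedge^\delta)$ for some $\delta<(d+d/r_0+2)^{-1}$. Their rate for ordinary smooth densities depends on the smallest smoothness level and contains the factor $(n_\vee/n_\wedge)^{1/2}$, so that a polynomial imbalance can already make it uninformative. We know of no later improvement and of no lower bounds. Nguyen (2016) also studies a small group informed by other groups, but there the number of groups diverges and their mixing measures are drawn from a common true parent.

Our first contribution is a separate rate for each group, which is far less sensitive to imbalance. In the supersmooth case the joint rate becomes $n_\wedge^{-1/2}(\log n_\wedge)^{(d+2)/2}$ whenever $n_\vee\le\exp(n_\wedge^K)$, for any fixed $K$, and consistency holds as long as $\log\log n_\vee=o(n_\wedge)$. In the ordinary smooth case the factor $(n_\vee/n_\wedge)^{1/2}$ disappears and each group adapts to its own smoothness. We condition on the other groups and use the resulting law as a prior. The other groups then matter only through the probability of creating new features, which can be bounded from below without knowing how well those groups are estimated.

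Our second contribution shows that the remaining dependence on $n_\vee$ is a property of the posterior. One standard Gaussian sample of doubly exponential size makes the posterior of another group inconsistent. For the HDP, a compactly supported sample of exponential size is enough. Boosting therefore raises the tolerable imbalance by a full exponential.

Several tools come from earlier work. We adapt the stick-breaking sieve and the Kullback–Leibler estimates of Shen et al. (2013), and we discretize mixing measures by local moment matching (Ghosal and van der Vaart, 2001; Saha and Guntuboyina, 2020; Wu and Yang, 2020). The conditional law of the tables that we use underlies the samplers of Teh et al. (2006). Our analysis of a large Gaussian sample compares prior masses with a sharp bound on the marginal likelihood. This is the strategy of Rousseau and Mengersen (2011) for overfitted mixtures and of Ascolani (2026) for Dirichlet process mixtures with a known kernel.

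Section 2 fixes the notation and Section 3 states the results. Section 4 develops the analysis conditional on the other groups, which Section 5 applies. Section 6 lists open questions, and Section 7 contains the remaining proofs.

## 2. Background and preliminaries

**Conventions.** The letters $c,C$ denote positive constants that may change from line to line. They may depend on the prior, the number of groups and the true densities, but not on the sample sizes. We write $a\lesssim b$ for $a\le Cb$, $a\asymp b$ for $a\lesssim b\lesssim a$, and $a\ll b$ for $a/b\to0$. The abbreviation w.h.p. means with probability tending to one under the true distribution. Vectors carry the Euclidean norm and matrices the spectral norm. The coordinate vectors are $e_1,\dots,e_d$.

**Distances and tests.** Densities are denoted by lower case letters and their laws by capitals. We set $\mathrm{KL}(p;q)=\int p\log(p/q)$ and $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Then $d_H^2\le\|p-q\|_1\le2d_H$, and $|\sqrt{P(E)}-\sqrt{Q(E)}|\le d_H$ for every set $E$. If $d_H(p_0,p_1)\ge\epsilon$, there is a test $\varphi$ such that $P_0^n\varphi\le e^{-cn\epsilon^2}$ and $P^n(1-\varphi)\le e^{-cn\epsilon^2}$ whenever $d_H(p,p_1)<\epsilon/2$, with $c$ universal (Ghosal and van der Vaart, 2017, Proposition D.8).

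**Gaussian mixtures.** Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density, $\mathrm{eig}_1(\Sigma)\le\dots\le\mathrm{eig}_d(\Sigma)$ the eigenvalues of $\Sigma$, and $p_{F,\Sigma}=\int\phi_\Sigma(\cdot-z)F(dz)$. For $a>0$,
$$F(\|z\|>a)\le2P_{F,\Sigma}(\|x\|>a),\qquad P_{F,\Sigma}(\|x\|\le a)\le a\,\mathrm{eig}_d(\Sigma)^{-1/2}.\tag{1}$$
The first bound follows from the symmetry of $\phi_\Sigma$, and the second by projecting on a leading eigenvector. If all eigenvalues of $\Sigma$ and $\Sigma'$ are at least $\varsigma\in(0,1]$, differentiation along a segment gives
$$\|\phi_\Sigma(\cdot-z)-\phi_{\Sigma'}(\cdot-z')\|_1\lesssim(\|z-z'\|+\|\Sigma-\Sigma'\|)/\varsigma.\tag{2}$$

**Dirichlet and Pitman–Yor processes.** The law $\mathrm{PY}(\alpha,\theta,F^*)$ is that of $\sum_jW_j\delta_{Z_j}$, where $W_j=V_j\prod_{l<j}(1-V_l)$, the $V_j\sim\mathrm{Beta}(1-\alpha,\theta+j\alpha)$ are independent, and the $Z_j$ are iid from $F^*$ and independent of the weights. The case $\alpha=0$ is $\mathrm{DP}(\theta,F^*)$. In that case $-\log\sum_{j>H}W_j$ is gamma with shape $H$ and rate $\theta$, so
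$$\mathbb P\Big(\sum_{j>H}W_j>e^{-x}\Big)\le(e\theta x/H)^H.\tag{3}$$
If $F^*$ is nonatomic and $T$ draws from a Pitman–Yor process show $k$ distinct values, the prediction rule (Pitman, 1996) implies that the next draw falls in a set $U$ with conditional probability at least
$$\frac{\theta+\alpha k}{\theta+T}F^*(U).\tag{4}$$

## 3. Groupwise contraction rates for boosted HDP mixtures

### 3.1 The model

Let $\boldsymbol X_i=(X_{i,1},\dots,X_{i,n_i})$, $i=1,\dots,m$, be samples in $\mathbb R^d$, and let $\boldsymbol X$ collect them. For $\theta,\theta^*>0$ and $\alpha^*\in[0,1)$, the bHDP mixture model is
$$X_{i,j}\mid(p_1,\dots,p_m)\overset{\rm ind}{\sim}p_i=p_{F_i,\Sigma_i},\qquad F_i\mid\tilde F\overset{\rm iid}{\sim}\mathrm{DP}(\theta,\tilde F),\qquad\tilde F\sim\mathrm{PY}(\alpha^*,\theta^*,F^*),\tag{5}$$
where the $\Sigma_i$ are iid from $G$ and independent of the random measures. The HDP corresponds to $\alpha^*=0$. We denote probabilities under this model by $\Pi$.

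### 3.2 Contraction rates and smoothness

Under the true distribution the groups are independent and $\boldsymbol X_i$ is iid from $p_{0,i}$. The number $m$ is fixed, and limits are taken along an arbitrary sequence of sample sizes with $n_i\to\infty$.

**Definition 1** *A sequence $\epsilon_i$ is a contraction rate for group $i$ if $\Pi(d_H(p_i,p_{0,i})\ge M_n\epsilon_i\mid\boldsymbol X)\to0$ in probability for every sequence $M_n\to\infty$. The posterior is consistent for group $i$ if $\Pi(d_H(p_i,p_{0,i})\ge\epsilon\mid\boldsymbol X)\to0$ in probability for every $\epsilon>0$.*

If every group has a rate, then $\max_i\epsilon_i$ is a rate for the product metrics used by Catalano et al. (2022).

**Definition 2** *A density $p_0$ is called*

- *supersmooth with tail parameter $\tau\ge2$ if $p_0=p_{F_0,\Sigma_0}$, where $F_0(\|z\|>x)\lesssim e^{-cx^\tau}$ and $G(\|\Sigma-\Sigma_0\|\le\delta)\ge\delta^C$ for small $\delta$;*
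- *$\beta$-smooth with tail parameter $\tau>0$ if $p_0(x)\lesssim e^{-c\|x\|^\tau}$ on $\mathbb R^d$ and, for small $\sigma$,*
$$\inf_Fd_H(p_0,p_{F,\sigma^2I})\lesssim\sigma^\beta.\tag{6}$$

The condition on $\Sigma_0$ always holds when $G$ is inverse Wishart. By differentiation of measures, it holds for $G$-almost every $\Sigma_0$ in general.

Property (6) follows from the usual Hölder conditions. Let $\underline\beta$ be the largest integer strictly below $\beta$, and let $p_0$ be positive. Suppose that for some function $\Psi$ and some $c_0,\varepsilon>0$,
$$|D^kp_0(x+y)-D^kp_0(x)|\le\Psi(x)e^{c_0\|y\|^2}\|y\|^{\beta-\underline\beta}\qquad(|k|=\underline\beta),$$
that $P_0(\Psi/p_0)^{(2\beta+\varepsilon)/\beta}<\infty$, and that $P_0(|D^kp_0|/p_0)^{(2\beta+\varepsilon)/|k|}<\infty$ for $1\le|k|\le\underline\beta$. Then (6) holds by Theorem 3 of Shen et al. (2013). Catalano et al. (2022) write the last exponent with $\beta$ in place of $|k|$, but their proof rests on the same approximation (6).

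### 3.3 Main results

Throughout, $F^*$ has a density $f^*$ and, for positive constants $a_j,b_j,C_j,\kappa$,
$$\begin{aligned}
f^*(z)&\ge b_1e^{-C_1\|z\|^{a_1}}&&\text{for all }z,\\
G(\mathrm{eig}_d(\Sigma^{-1})\ge x)&\le b_2e^{-C_2x^{a_2}}&&\text{for large }x,\\
G(x<\mathrm{eig}_j(\Sigma^{-1})<x(1+y)\text{ for all }j)&\ge b_3y^{a_3}e^{-C_3x^{\kappa/2}}&&\text{for }x\ge1,\ 0<y<1.
\end{aligned}\tag{7}$$
A Gaussian $F^*$ and an inverse Wishart $G$ satisfy (7) with $a_1=\kappa=2$ (Shen et al., 2013, Lemma 1). For a tail parameter $\tau$ we put $u=\max(a_1/\tau-1,0)$, so that $u=0$ for a Gaussian $F^*$ and any supersmooth density.

Unlike Catalano et al. (2022), we need no upper bound on the tails of $F^*$ or of the largest eigenvalue of $\Sigma$. On the other hand, we make explicit two lower bounds used in their proof: the polynomial $G$-mass near $\Sigma_0$, and the polynomial $F^*$-mass of the relevant small balls. The latter corresponds to $u=0$, and comparisons below refer to this case.

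Define
$$L_i=\begin{cases}\log\log n_\vee&\text{if }\alpha^*>0,\text{ or if }p_{0,h}\text{ is supersmooth for all }h\ne i,\\ \log n_\vee&\text{otherwise,}\end{cases}\qquad\nu_i=\frac{n_i}{\log n_i+L_i}.\tag{8}$$
The effective sample size $\nu_i$ diverges if and only if $L_i\ll n_i$.

**Theorem 3** *Let $p_{0,i}$ be supersmooth with tail parameter $\tau$, and let $L_i\ll n_i$. Then a contraction rate for group $i$ is*
$$\epsilon_i=\nu_i^{-1/2}(\log\nu_i)^{(d+1+u)/2}.$$

Suppose that all groups are supersmooth and $n_\vee\le\exp(n_\wedge^K)$ for some $K$. Then $\nu_i\asymp n_i/\log n_i$, and group $i$ contracts at the rate $n_i^{-1/2}(\log n_i)^{(d+2)/2}$, in which the other sample sizes do not appear. This range contains that of Theorem 3 in Catalano et al. (2022). Consistency extends further, to $n_\vee=\exp(\exp(o(n_\wedge)))$.

**Theorem 4** *Let $p_{0,i}$ be $\beta$-smooth with tail parameter $\tau$, and let $L_i\ll n_i$. Then a contraction rate for group $i$ is*
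$$\epsilon_i=\nu_i^{-\beta/(2\beta+d)}(\log\nu_i)^t+n_i^{-\beta/(2\beta+\kappa)}(\log\nu_i)^{1/2},\qquad t=\frac{\beta(d/\tau+d/2+u)+d/2}{2\beta+d}.$$

When $\kappa\le d$ and $L_i$ is at most a power of $\log n_i$, this is the minimax rate $n_i^{-\beta/(2\beta+d)}$ up to logarithms. This covers every polynomial imbalance and, if $\alpha^*>0$, every $n_\vee\le\exp(n_i^K)$. Except where (8) invokes their supersmoothness, the other samples are unrestricted in both theorems and may even be deterministic.

For the lower bounds we take $m=2$ and consider two settings for the large group.

**(A)** $\alpha^*\in[0,1)$ and $p_{0,2}=\phi_{\Sigma_0}$. The density $f^*$ is bounded and, for some $q>0$ and all small $\delta$,
$$\sup_{\Sigma'}G(\|\Sigma-\Sigma'\|\le\delta)\lesssim\delta^q\lesssim G(\|\Sigma-\Sigma_0\|\le\delta).$$

**(B)** $\alpha^*=0$ and $p_{0,2}(x)=\prod_{j=1}^d(2/\pi)(1-x_j^2)_+^{1/2}$.

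The inverse Wishart density is bounded, positive and continuous, so it satisfies (A) with $q=d(d+1)/2$. The density in (B) is Hölder continuous of order $1/2$. By (8), $L_1=\log\log n_\vee$ in (A) and $L_1=\log n_\vee$ in (B).

**Theorem 5** *Assume (A) or (B).*

*(i) Let $p_{0,1}$ be supersmooth or $\beta$-smooth. Suppose that $P_{0,1}$ is not of the form $F*N(0,\Sigma)$ with $\Sigma$ positive semidefinite and $F$ finitely supported in (A), or compactly supported in (B). Then the posterior is consistent for group 1 if and only if $L_1\ll n_1$.*

*(ii) Let $\log n_1\ll L_1\ll n_1$. There is a supersmooth $p_{0,1}$, depending on the sequence of sample sizes, such that along a subsequence*
$$\Pi\big(d_H(p_1,p_{0,1})\le\tfrac1{10}(\nu_1\log\nu_1)^{-1/2}\mid\boldsymbol X\big)\to0\quad\text{in probability}.$$

*(iii) For every $\beta>0$ there are a $\beta$-smooth $p_{0,1}$ and a constant $K$ with the following property. If $\log n_1\ll L_1\ll n_1$ and $\nu_1^{1/(2\beta+d)}\le n_1^{1/(2\beta+\kappa)}$, the latter being automatic when $\kappa\le d$, then*
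$$\Pi\big(d_H(p_1,p_{0,1})\le\nu_1^{-\beta/(2\beta+d)}(\log\nu_1)^{-K}\mid\boldsymbol X\big)\to0\quad\text{in probability}.$$

Thus the condition $L_i\ll n_i$ in Theorems 3 and 4 cannot be weakened, and the powers of $\nu_i$ cannot be improved.

As an illustration, let $p_{0,1}$ be supersmooth with a discrete mixing measure of unbounded support. It satisfies the hypothesis of (i), because neither a discrete nor a compactly supported law on the line has a nondegenerate Gaussian convolution factor. Take $p_{0,2}$ as in (B) and $n_2=\lceil e^{n_1}\rceil$. The HDP posterior is then inconsistent for group 1. With the same data and any $\alpha^*>0$, the posterior contracts at the rate $n_1^{-1/2}$ up to logarithms.

## 4. Posterior asymptotics given the other groups

Fix $i$ and abbreviate $n=n_i$, $N=n_\vee$, $p_0=p_{0,i}$, $L=L_i$, $\lambda=\log n+L$ and $\nu=n/\lambda$. Let $\boldsymbol Y$ denote the other samples and put $\Pi_{\boldsymbol Y}=\Pi(\cdot\mid\boldsymbol Y)$. Bayes' formula reads
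$$\Pi(E\mid\boldsymbol X)=\frac{D(E)}{D},\qquad D(E)=\int_E\prod_{j=1}^n\frac{p_i}{p_0}(X_{i,j})\,d\Pi_{\boldsymbol Y},\tag{9}$$
where $D$ is the integral over the whole space. By Fubini's theorem, $P_0^nD(E)\le\Pi_{\boldsymbol Y}(E)$.

Let $\mathcal K(\eta)=\{\mathrm{KL}(p_0;p_i)\le\eta\}$. For a deterministic sequence $s\ge1$, our prior mass condition is
$$\Pi_{\boldsymbol Y}(\mathcal K(s/n))\ge e^{-s}\quad\text{w.h.p.}\tag{10}$$

**Lemma 6** *For every $\boldsymbol Y$ and all $s,x>0$,*
$$P_0^n\big(D\le e^{-x}\Pi_{\boldsymbol Y}(\mathcal K(s/n))\big)\le(s+1)/x.$$
*Hence, if (10) holds and $\Pi_{\boldsymbol Y}(E_n)\le e^{-M_ns}$ w.h.p. for some $M_n\to\infty$, then $\Pi(E_n\mid\boldsymbol X)\to0$ in probability.*

Write $F_i=\sum_jW_j\delta_{Z_j}$, with Dirichlet stick-breaking weights and atoms that are iid from $\tilde F$ given $\tilde F$. Under $\Pi_{\boldsymbol Y}$ the three objects $(W_j)$, $\Sigma_i$ and $(\tilde F,(Z_j))$ remain independent, and the first two keep their prior laws. Only the atoms are affected by $\boldsymbol Y$. A sieve that leaves the atoms unrestricted therefore works for every $\boldsymbol Y$, and leads to the next result.

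**Theorem 7** *Suppose that $P_0(\|x\|>n)\le n^{-2}$ for large $n$ and that (10) holds with $(\log n)^2/2\le s\ll n$. Let $\epsilon^2=s\log n/(n\log s)$. Then for every $M_n\to\infty$, w.h.p.,*
$$\Pi\big(d_H(p_i,p_0)\ge M_n\epsilon\ \text{ or }\ \mathrm{eig}_1(\Sigma_i)<n^{-1/a_2}\mid\boldsymbol X\big)\le e^{-s}.$$

It remains to bound the cost of placing atoms at prescribed locations. This is the only point at which the other groups enter the upper bounds.

**Lemma 8** *For all $J\ge1$ and all Borel sets $U_1,\dots,U_J$,*
$$\Pi_{\boldsymbol Y}(Z_1\in U_1,\dots,Z_J\in U_J)\ge e^{-CJ(1+\log J+L)}\prod_{j=1}^JF^*(U_j).\tag{11}$$
*This holds for every $\boldsymbol Y$ if $\alpha^*>0$ or $L=\log N$. In the remaining case it holds w.h.p., simultaneously for all $J$ and $U_1,\dots,U_J$.*

The role of boosting is best seen in the restaurant metaphor of Teh et al. (2006). Whatever the data, the expected number of tables that repeat a dish within a group is $O(\log N)$. When $\alpha^*>0$, each distinct dish raises the weight of a new dish by $\alpha^*$, so only the repeated tables make new dishes unlikely. When $\alpha^*=0$, all tables do.

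## 5. Derivation of the rates and thresholds

### 5.1 Upper bounds

For small $\delta>0$ put $\ell=\log(1/\delta)$. In the supersmooth case set $\sigma=1$ and $J_\delta=\ell^d$. In the $\beta$-smooth case set $\sigma=\delta^{1/\beta}$ and $J_\delta=\sigma^{-d}\ell^{d/\tau+d/2}$.

**Proposition 9** *Let $p_0$ be supersmooth or $\beta$-smooth. There is $\delta_0>0$ such that for each $\delta\le\delta_0$ one can find $J\lesssim J_\delta$, a set $\mathcal W$ of weight sequences, balls $U_1,\dots,U_J$ and a set $\mathcal S$ of matrices with*
$$\Pi((W_j)\in\mathcal W)\ge e^{-CJ\ell},\qquad F^*(U_j)\ge e^{-C\ell^{1+u}},\qquad G(\mathcal S)\ge e^{-C(\ell+\sigma^{-\kappa})},$$
*such that $\mathrm{KL}(p_0;p_i)\le C\delta^2\ell$ whenever $(W_j)\in\mathcal W$, $Z_j\in U_j$ for $j\le J$, and $\Sigma_i\in\mathcal S$.*

If $1/n\le\delta\le\delta_0$, then $\log J\lesssim\ell\le\lambda$. Lemma 8, Proposition 9 and independence under $\Pi_{\boldsymbol Y}$ give, w.h.p.,
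$$-\log\Pi_{\boldsymbol Y}(\mathcal K(C\delta^2\ell))\lesssim J_\delta\ell^u\lambda+\sigma^{-\kappa}.\tag{12}$$

To prove Theorem 3, take $\delta=\nu^{-1/2}$. Then (10) holds with $s=C\lambda(\log\nu)^{d+u}\ll n$, where we may take $C\ge1$. Considering separately the cases $\nu\ge\sqrt n$ and $\lambda>\sqrt n$ shows that $s\ge(\log n)^2/2$. Moreover, $\log n=\log\lambda+\log\nu$ gives $\log n/\log s\lesssim\log\nu$. Theorem 7 now yields the squared rate $(\log\nu)^{d+u+1}/\nu$.

To prove Theorem 4, let $v=d/\tau+d/2+u$ and
$$\delta=\max\Big\{\big((\log\nu)^{v-1}/\nu\big)^{\beta/(2\beta+d)},\ n^{-\beta/(2\beta+\kappa)}\Big\}.$$
Then $\ell\asymp\log\nu$, and the right side of (12) equals $\delta^{-d/\beta}\ell^vn/\nu+\delta^{-\kappa/\beta}\lesssim n\delta^2\ell$. So (10) holds with $s=Cn\delta^2\log\nu$, and $n^{\kappa/(2\beta+\kappa)}\le s\ll n$. Since $\log n/\log s$ is bounded, Theorem 7 yields the rate $\delta\sqrt{\log\nu}$, as claimed.

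### 5.2 Lower bounds

Let $i=1$. Put $B=\emptyset$ in setting (A) and $B=[-2,2]^d$ in setting (B). The large sample forces the parent to concentrate on $B$ and at most one further point.

**Proposition 10** *Assume (A) or (B), with $n_2\ge n_1$. There is $c>0$ such that, w.h.p.,*
$$\Pi_{\boldsymbol Y}\Big(\sup_z\tilde F(B\cup\{z\})<1-e^{-cL}\Big)\le\exp(-e^{cL}).$$

Each further atom of $F_1$ thus costs a factor $e^{-cL}$, which matches (11) and limits the number of atoms that the posterior can use. Define
$$\mathcal F_J=\{F:\ F(B\cup S)\ge1-n^{-2}\text{ for some set }S\text{ of at most }J\text{ points}\}.$$

**Proposition 11** *Assume (A) or (B), with $L\gg\log n$. If (10) holds with $s\lesssim n+L$, and if $J\gg s/L$, then $\Pi(F_1\in\mathcal F_J\mid\boldsymbol X)\to1$ in probability.*

Theorem 5 follows by bounding from below the distance between $p_{0,1}$ and the mixtures over $\mathcal F_J$. This is done in Section 7.7.

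## 6. Future developments

Theorem 5 concerns the worst case over the large group. We do not know whether the HDP penalty $\log n_\vee$ is still needed when the large group has an ordinary smooth density that is positive everywhere, since its atoms may then be spread widely enough to be reused. The exact powers of $\log\nu_i$ are also open. Finally, Lemma 8 uses a fixed $\theta$ and Dirichlet processes at the group level. A prior on $\theta$, or Pitman–Yor processes at that level, would change the number of repeated tables and possibly the thresholds.

## 7. Proofs

### 7.1 Proof of Lemma 6

The argument is standard. Let $\Lambda$ be the likelihood ratio in (9), and assume that $\mathcal K=\mathcal K(s/n)$ has positive mass. On $\mathcal K$ we have $P_0^n\log_-\Lambda\le s+P_0^n\log_+\Lambda\le s+1$, because $P_0^n\Lambda\le1$. By Jensen's inequality,
$$\log\frac{D}{\Pi_{\boldsymbol Y}(\mathcal K)}\ge-\int\log_-\Lambda\ d\Pi_{\boldsymbol Y}(\cdot\mid\mathcal K).$$
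Markov's inequality gives the first claim. For the second, take $x=M_ns/2$ and use $P_0^nD(E_n)\le\Pi_{\boldsymbol Y}(E_n)$. ∎

### 7.2 Proof of Theorem 7

Fix $M\ge1$ and let $H=\lceil3(M+3)s/\log s\rceil$, so that $H\le n$ eventually. Define the sieve
$$\mathcal P=\Big\{\sum_{j>H}W_j\le n^{-2},\ \mathrm{eig}_1(\Sigma_i)\ge n^{-1/a_2}\Big\}.$$
Since $s\ge(\log n)^2/2$, eventually $2e\theta\log n/H\le s^{-1/3}$. By (3) and (7), for large $n$ and every $\boldsymbol Y$,
$$\Pi_{\boldsymbol Y}(\mathcal P^c)\le s^{-H/3}+b_2e^{-C_2n}\le2e^{-(M+3)s}.$$

Let $A=\{\|x\|\le n\}$, and let $\bar P$ be the law obtained from $P$ by merging $A^c$ into one point. Then
$$d_H^2(p,p_0)\le d_H^2(\bar P,\bar P_0)+2\sqrt{P(A^c)P_0(A^c)}\le d_H^2(\bar P,\bar P_0)+2/n,$$
and $d_H^2(\bar P,\bar P')\le2\int_A|p-p'|$.

We next cover the merged laws. If $\mathrm{eig}_d(\Sigma)>n^4$, then $P_{F,\Sigma}(A)\le1/n$ by (1). Otherwise, by Chebyshev's inequality, the components centered at distance more than $n^3$ from the origin give $A$ total mass at most $1/n$. Hence every density in $\mathcal P$ is within $O(1/n)$ in $L_1(A)$ of a function $\sum_{j\le H}w_j\phi_\Sigma(\cdot-z_j)$ with
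$$w_j\ge0,\qquad\sum_jw_j\le1,\qquad\|z_j\|\le n^3,\qquad n^{-1/a_2}\le\mathrm{eig}_1(\Sigma)\le\mathrm{eig}_d(\Sigma)\le n^4.$$
Discretize these $O(H)$ parameters with mesh $n^{-C}$. By (2), the merged laws are covered by $n^{CH}$ sets of Hellinger diameter $O(n^{-1/2})$.

Call $p$ distant if $d_H^2(p,p_0)\ge KH\log n/n$. For each covering set that contains the merged law of a distant $p$, take the test of Section 2 based on the merged observations. Let $\varphi$ be the maximum of these tests. For a large constant $K$, we get $P_0^n\varphi\le n^{-H}$ and $P^n(1-\varphi)\le n^{-H}$ for all distant $p$ in $\mathcal P$.

Let $E$ be the event in the theorem. Eventually every density in $E\cap\mathcal P$ is distant, so
$$P_0^n[(1-\varphi)D(E)]\le n^{-H}+\Pi_{\boldsymbol Y}(\mathcal P^c)\le3e^{-(M+3)s}.$$
Since $\varphi\le1/2$ w.h.p., Markov's inequality gives $D(E)\le e^{-(M+2)s}$ w.h.p. By Lemma 6 and (10), $D\ge e^{-(M+1)s}$ with probability at least $1-2/M-o(1)$. As $M$ is arbitrary, the result follows. ∎

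### 7.3 Proof of Lemma 8

For $h\ne i$, write $X_{h,j}\sim N(\vartheta_{h,j},\Sigma_h)$ and integrate out $F_h$. Given $\tilde F$, the locations follow the urn of Blackwell and MacQueen (1973). With probability $\theta/(\theta+j-1)$, $\vartheta_{h,j}$ is a fresh draw from $\tilde F$, and we set $I_{h,j}=1$. Otherwise it copies a uniformly chosen predecessor in its group, and $I_{h,j}=0$. Let $T=\sum_{h\ne i}\sum_jI_{h,j}$. Let $k_h$ be the number of distinct locations in group $h$, and $k$ their number over all $h\ne i$.

The $T$ fresh draws, followed by $Z_1,Z_2,\dots$, form a sample from $\tilde F$. The data $\boldsymbol Y$ depend on these variables only through $\vartheta$. Applying (4) $J$ times conditionally on $(I,\vartheta,\boldsymbol Y)$, and then Jensen's inequality, we obtain
$$\Pi_{\boldsymbol Y}(Z_j\in U_j,\ j\le J)\ge\mathbb E(Q\mid\boldsymbol Y)^{-J}\prod_{j\le J}F^*(U_j),\qquad Q=\frac{\theta^*+T+J}{\theta^*+\alpha^*k}.$$
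It suffices to show that $\mathbb E(Q\mid\boldsymbol Y)\lesssim Je^{CL}$. If $L=\log N$, this follows from $T\le mN$.

*The case $\alpha^*>0$.* Let $c_{h,j}$ count the predecessors of $\vartheta_{h,j}$ in group $h$ that are equal to it. Given the discrete measure $\tilde F$, the probability of $(I,\vartheta)$ is
$$\prod_{h\ne i}\prod_j\frac{I_{h,j}\,\theta\tilde F\{\vartheta_{h,j}\}+(1-I_{h,j})c_{h,j}}{\theta+j-1}.$$
Therefore
$$\Pi(I_{h,j}=1\mid\tilde F,\vartheta,\boldsymbol Y)=\frac{\theta\tilde F\{\vartheta_{h,j}\}}{\theta\tilde F\{\vartheta_{h,j}\}+c_{h,j}}.$$
The number $R=T-\sum_{h\ne i}k_h$ of repeated tables is the sum of the $I_{h,j}$ with $c_{h,j}\ge1$. Grouping these terms by the atom $z$ of $\tilde F$ gives
$$\mathbb E(R\mid\tilde F,\vartheta,\boldsymbol Y)\le\sum_{h\ne i}\sum_z\sum_{l=1}^N\frac{\theta\tilde F\{z\}}l\le m\theta(1+\log N).$$
Since $T\le mk+R$, we have $Q\le1+m/\alpha^*+(R+J)/\theta^*$. Thus $\mathbb E(Q\mid\boldsymbol Y)\lesssim J+\log N$ for every $\boldsymbol Y$.

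*The case $\alpha^*=0$ with all other groups supersmooth.* Apply Proposition 9, whose proof does not use the present lemma, to each $h\ne i$ with $\delta=1/N$. The $O((\log N)^d)$ atoms involved form one sample from $\tilde F$. By (4),
$$\Pi\Big(\sum_{h\ne i}n_h\mathrm{KL}(p_{0,h};p_h)\le1\Big)\ge\exp(-(\log N)^C).$$
The argument of Section 7.1 shows that the prior integral of the likelihood ratio of $\boldsymbol Y$ is at least $\exp(-2(\log N)^C)$ w.h.p.

A priori $T$ is a sum of independent Bernoulli variables, so $\mathbb Ee^T\le\exp((e-1)\mathbb ET)\le N^C$. By Markov's inequality, the prior integral of $e^T$ times the likelihood ratio of $\boldsymbol Y$ given the locations and covariances is at most $N^{C+1}$ w.h.p. Consequently,
$$\mathbb E(T\mid\boldsymbol Y)\le\log\mathbb E(e^T\mid\boldsymbol Y)\lesssim(\log N)^C$$
w.h.p., which gives the required bound on $\mathbb E(Q\mid\boldsymbol Y)$. ∎

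### 7.4 Proof of Proposition 9

Let $\Sigma_\delta=\Sigma_0$ in the supersmooth case and $\Sigma_\delta=\sigma^2I$ otherwise. Choose $F$ with $d_H(p_0,p_{F,\Sigma_\delta})\lesssim\delta$, taking $F=F_0$ in the first case. Let $a=A\ell^{1/\tau}$, with $A$ a large constant. Then $F(\|z\|>a)\lesssim\delta^2$, either by assumption or because (1) bounds it by $4P_0(\|x\|>a)+4d_H^2(p_0,p_{F,\Sigma_\delta})$. Moving this mass to the origin, we may assume that $F$ is supported on $\{\|z\|\le a\}$.

*Discretization.* Cover this ball by $O((1+a/(\sigma\sqrt\ell))^d)$ disjoint cubes of side $\sigma\sqrt\ell$. By Carathéodory's theorem, the normalized restriction of $F$ to a cube can be replaced by a probability on its support that has $O(k_0^d)$ atoms and the same moments up to degree $k_0$. After centering and multiplying by $\Sigma_\delta^{-1/2}$, the two probabilities $\mu,\mu'$ live on a ball of radius $r\lesssim\sqrt\ell$. By the Cauchy–Schwarz inequality,
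$$\|p_{\mu,I}-p_{\mu',I}\|_1^2\le\int\frac{(p_{\mu,I}-p_{\mu',I})^2}{\phi_I}=\iint e^{\langle z,z'\rangle}\,d(\mu-\mu')\,d(\mu-\mu')\le4\sum_{k>k_0}\frac{r^{2k}}{k!}.$$
This is at most $\delta^4$ when $k_0$ is a large multiple of $\ell$. The total number of atoms is $O(J_\delta)$, where the supersmooth case uses $\tau\ge2$.

In the $\beta$-smooth case, add the $O((a/\sigma)^d)$ points of a $\sigma$-net of the ball. In both cases, mix with weight $\delta^2$ with the uniform law on all $J$ atoms. We obtain $F'=\sum_{j\le J}w_j\delta_{z_j}$ with
$$J\lesssim J_\delta,\qquad\|z_j\|\le a,\qquad w_j\ge\delta^2/J,\qquad d_H(p_0,p_{F',\Sigma_\delta})\lesssim\delta.$$

*Prior masses.* For a large constant $b$, define
$$\mathcal W=\{W_j\ge(1-\delta^2)w_j,\ j\le J\},\quad U_j=\{\|z-z_j\|\le\delta^b\},\quad\mathcal S=\{\|\Sigma-\Sigma_\delta\|\le\delta^b\}.$$
The bounds on $F^*(U_j)$ and $G(\mathcal S)$ follow from Definition 2 and (7), with $x=\sigma^{-2}$ and $y=\delta^b$. The density of $(W_1,\dots,W_J)$ is at least $\theta^J(1-\sum_{j\le J}W_j)^\theta$. Integrating it over the box $0\le W_j-(1-\delta^2)w_j\le\delta^2/(2J)$ gives, for any probability vector $(w_j)$,
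$$\Pi((W_j)\in\mathcal W)\ge\big(\theta\delta^2/(2J)\big)^J(\delta^2/2)^\theta.\tag{13}$$
This is at least $e^{-CJ\ell}$.

*The divergence.* On these sets, $\sum_{j\le J}|W_j-w_j|+\sum_{j>J}W_j\le2\delta^2$. By (2), $d_H(p_0,p_i)\lesssim\delta$. Put $a'=A\sqrt\ell$ in the supersmooth case and $a'=a$ otherwise.

For $\|x\|\le a'$ we have $p_i(x)\ge\delta^C$. Indeed, in the first case all of $Z_1,\dots,Z_J$ are within $O(\sqrt\ell)$ of $x$, and in the second case one of them is within $2\sigma$. For $\|x\|>a'$ we have $-\log p_i(x)\lesssim\|x\|^2/\sigma^2$, because $F_i(\|z\|\le a+1)\ge1/2$. Since $p_0$ is bounded and $y\log y-y+1\lesssim(\sqrt y-1)^2(1+\log_+y)$ for $y\ge0$,
$$\mathrm{KL}(p_0;p_i)\lesssim\ell\,d_H^2(p_0,p_i)+\sigma^{-2}\int_{\|x\|>a'}\|x\|^2p_0(x)\,dx\lesssim\delta^2\ell,$$
provided that $A$ is large enough. ∎

### 7.5 Proof of Proposition 10

Here $N=n_2$, and $\Pi_{\boldsymbol Y}$ is the posterior of the one-group model given $\boldsymbol Y=\boldsymbol X_2$. We may thus apply Lemma 6 and Theorem 7 to it with $m=1$.

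**Setting (A).** Write $\tilde F=\sum_j\tilde W_j\delta_{\zeta_j}$ in stick-breaking form, and $F_2=\sum_j\omega_j\delta_{\zeta_j}$. Here $\omega_j=\chi_j/\sum_l\chi_l$, where, given $\tilde W$, the $\chi_j$ are independent standard gamma variables with shapes $\theta_j=\theta\tilde W_j$. The atoms $\zeta_j$ are iid from $F^*$ and independent of all the weights.

*Step 1: the marginal likelihood.* Since $1-\tilde W_1\sim\mathrm{Beta}(\theta^*+\alpha^*,1-\alpha^*)$, the event $1-\tilde W_1\le1/\log N$ has probability at least $(\log N)^{-C}$. Given $\tilde W$ in this event, $1-\omega_1\sim\mathrm{Beta}(b,\theta-b)$ with $b\le\theta/\log N$, so
$$\Pi(1-\omega_1\le1/N\mid\tilde W)\ge\frac{\Gamma(\theta)N^{-b}(1-1/N)^\theta}{\Gamma(1+b)\Gamma(\theta-b)}\ge c.$$
If $1-\omega_1\le1/N$, $\|\zeta_1\|\le N^{-1/2}$ and $\|\Sigma_2-\Sigma_0\|\le N^{-1/2}$, then $p_2\ge(1-1/N)\phi_{\Sigma_2}(\cdot-\zeta_1)$ implies $\mathrm{KL}(\phi_{\Sigma_0};p_2)\le C/N$. This event has prior probability at least $N^{-(d+q)/2}(\log N)^{-C}$. Lemma 6 with $x=\log\log N$ shows that the denominator $D_2$ of $\Pi_{\boldsymbol Y}$ satisfies, w.h.p.,
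$$D_2\ge N^{-(d+q)/2}(\log N)^{-C}.\tag{14}$$
Let $\epsilon_N=N^{-1/2}(\log N)^2$ and $E=\{d_H(p_2,\phi_{\Sigma_0})\le\epsilon_N\}$. Theorem 7 with $s=(\log N)^2$ gives $\Pi_{\boldsymbol Y}(E^c)\le1/N$ w.h.p.

*Step 2: moment constraints.* Let $a=\log N$. On $E$, (1) gives $\|\Sigma_2\|\le C$ and $F_2(\|z\|>a)\le5\epsilon_N^2$. Move this mass to the origin and call the result $F'$. Then $\|p_{F',\Sigma_2}-\phi_{\Sigma_0}\|_1\le3\epsilon_N$. Under both densities, the integral of $\|x\|^3$ over $\{\|x\|>2a\}$ is at most $\epsilon_N$. Their moments up to order three therefore differ by $O(a^3\epsilon_N)$. With $\eta=N^{-1/2}(\log N)^6$ and $z^{(1)}$ the first coordinate of $z$, it follows that
$$\Big\|\int z\,dF'\Big\|\le\eta,\qquad\Big\|\Sigma_2+\int zz^\top dF'-\Sigma_0\Big\|\le\eta,\qquad\Big|\int(z^{(1)})^3dF'\Big|\le\eta.\tag{15}$$

*Step 3: the probability of $E$ given the weights.* Let $\omega'\ge\omega''$ be the two largest $\omega_j$, with atoms $\zeta',\zeta''$, and put $\rho=\omega''/\omega'$. By (3) with $H=\lceil\log N\rceil$ and $x=\log2$, we have $\omega'\ge1/(3\log N)$ outside an event whose prior probability decays faster than every power of $N$. Fix $(\tilde W,\omega)$ with this property.

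On $E$ we have $\|\zeta'\|\le a$. Given the other atoms, the first constraint in (15) confines $\zeta'$ to a ball of radius $3\eta\log N$. Given all atoms, the second confines $\Sigma_2$ to a ball of radius $\eta$. Hence
$$\Pi(E\mid\tilde W,\omega)\lesssim\pi_N:=\eta^{d+q}(\log N)^d.$$

Suppose in addition that $\gamma\le\rho\le1-\gamma$, where $\gamma=N^{-1/8}$. Then $\|\zeta''\|\le a$ on $E$ as well. Fix the other atoms and change variables to $\mu=\zeta'+\rho\zeta''$ and $y=\zeta''$, with unit Jacobian. The first constraint confines $\mu$ to a ball of radius $3\eta\log N$. For fixed $\mu$, the third bounds by $\eta$ the modulus of a cubic polynomial in $y^{(1)}$ with leading coefficient
$$\omega''-\omega'\rho^3=\omega'\rho(1-\rho^2)\ge\gamma^2/(3\log N).$$
So $y^{(1)}$ lies within $(3\eta\gamma^{-2}\log N)^{1/3}$ of one of the three complex roots. Since $f^*$ is bounded, integrating over $\Sigma_2$, $y$ and $\mu$ gives
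$$\Pi(E\mid\tilde W,\omega)\lesssim\pi_Na^{d-1}(\eta\gamma^{-2}\log N)^{1/3}\lesssim\pi_NN^{-1/13}.$$

*Step 4: the law of $\rho$.* Work conditionally on $\tilde W$, and let $\chi_{-j}=\max_{l\ne j}\chi_l$, which is independent of $\chi_j$. The density of $\log\chi_j$ is bounded by $\sup_{x>0}x^{\theta_j}e^{-x}/\Gamma(\theta_j)\le C\theta_j$. Therefore
$$\Pi(\rho>1-\gamma\mid\tilde W)\le\sum_j\Pi(1-\gamma<\chi_j/\chi_{-j}\le1\mid\tilde W)\lesssim\gamma.$$
Next, $\Gamma(1+b)\ge e^{-b}$ for $b\ge0$, by log-convexity. Thus $\Pi(\chi_l\le x\mid\tilde W)\le(ex)^{\theta_l}$ and $\Pi(\chi_{-j}\le x\mid\tilde W)\le(ex)^{\theta-\theta_j}$. If $\max_j\tilde W_j\le1-t$, it follows that
$$\Pi(\rho<\gamma\mid\tilde W)\le\sum_j\Pi(\chi_{-j}\le\gamma\chi_j\mid\tilde W)\le\sum_j(e\gamma)^{\theta-\theta_j}\frac{\Gamma(\theta)}{\Gamma(\theta_j)}\lesssim\gamma^{\theta t},$$
uniformly in $t\in(0,1)$.

*Step 5: conclusion.* Take $t=(\log N)^{-1/2}$. Steps 3 and 4 give
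$$\Pi\big(E\cap\{\max_j\tilde W_j\le1-t\}\big)\le N^{-(d+q)/2}(\log N)^Ce^{-\theta\sqrt{\log N}/8}.$$
Apply Markov's inequality to the numerator of the posterior and (14) to its denominator. W.h.p.,
$$\Pi_{\boldsymbol Y}(\max_j\tilde W_j\le1-t)\le N^{-1}+(\log N)^Ce^{-\theta\sqrt{\log N}/8}\le\exp(-(\log N)^{1/3}).$$
Since $e^L=\log N$, the claim holds with $c=1/3$.

**Setting (B).** We first show that a rough density forces a small covariance matrix. Hats denote characteristic functions.

**Lemma 12** *Suppose that for some $\gamma>0$, all $j$ and all large $x$, $\sup_{y\ge x}|\hat p_0(ye_j)|\gtrsim x^{-\gamma}(\log x)^{-2}$. If $\eta$ is small and $\|p_{F,\Sigma}-p_0\|_1\le\eta$, then*
$$\sqrt{\operatorname{tr}\Sigma}\lesssim\eta^{1/\gamma}(\log(1/\eta))^{1/2+2/\gamma}.$$

**Proof** For each $j$ there is $y\gtrsim(\eta\log^2(1/\eta))^{-1/\gamma}$ with $|\hat p_0(ye_j)|\ge2\eta$. Then $e^{-y^2\Sigma_{jj}/2}\ge|\hat p_{F,\Sigma}(ye_j)|\ge\eta$, so $\Sigma_{jj}\le2y^{-2}\log(1/\eta)$. ∎

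The density $p_{0,2}$ has an integrable weak gradient. Hence $\|p_{0,2}-p_{0,2}*\phi_{\sigma^2I}\|_1\lesssim\sigma$, and $p_{0,2}$ is $1/2$-smooth in the sense of Definition 2. Its marginals have characteristic function $2\mathrm J_1(y)/y$, where the Bessel function satisfies $\mathrm J_1(y)=\sqrt{2/(\pi y)}\cos(y-3\pi/4)+O(y^{-3/2})$. So Lemma 12 applies with $\gamma=3/2$.

Section 5.1 with $m=1$ gives (10) with $N^c\le s\le N^{1-c}$. By Theorem 7 and Lemma 12, there is $c_1\in(0,1/4)$ such that w.h.p. the event
$$E=\{\mathrm{eig}_1(\Sigma_2)\ge N^{-1/a_2},\ \operatorname{tr}\Sigma_2\le N^{-4c_1}\}$$
satisfies $\Pi_{\boldsymbol Y}(E^c)\le e^{-N^c}$.

Introduce the locations $\vartheta_j$ of the observations $Y_j$, as in Section 7.3, and let $r=N^{-c_1}$. Given $\boldsymbol Y$, $\Sigma_2$ and the other locations, the law of $\vartheta_j$ is proportional to $\phi_{\Sigma_2}(Y_j-z)\mu_j(dz)$, where $\mu_j$ is its prior law given the other locations. Exchangeability, the urn scheme and (4) give $\mu_j\ge cN^{-2}F^*$. On $E$ we have $\int\phi_{\Sigma_2}(Y_j-z)F^*(dz)\ge c$, because $Y_j\in[-1,1]^d$ and $f^*$ is locally bounded away from zero. A union bound now yields
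$$\Pi_{\boldsymbol Y}\big(E\cap\{\max_j\|\vartheta_j-Y_j\|>r\}\big)\lesssim N^{3+d/(2a_2)}\exp(-N^{2c_1}/2).$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, w.h.p. no interval of length $2r$ contains the first coordinates of more than $CrN$ observations. If $\max_j\|\vartheta_j-Y_j\|\le r$, there are consequently at least $cN^{c_1}$ distinct locations, and all lie in $B$. In particular, $T\gtrsim N^{c_1}$.

Given such a configuration $(I,\vartheta)$, the parent is a Dirichlet process whose parameter measure is $\theta^*F^*$ plus $T$ unit masses in $B$. The $j$th moment of $\tilde F(B^c)$ is therefore at most $((\theta^*+j)/T)^j$. With $j=\lceil N^{c_1/3}\rceil$, Markov's inequality bounds the conditional probability of $\{\tilde F(B^c)>N^{-c_1/3}\}$ by $(CN^{-c_1/3})^j\le\exp(-N^{c_1/3})$. Since $e^L=N$, adding the three error terms proves the claim for a sufficiently small $c$. ∎

### 7.6 Proof of Proposition 11

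Take $c$ from Proposition 10 and let $H=\lceil e^{cL/2}\rceil$. Suppose that $\tilde F(B\cup\{z\})\ge1-e^{-cL}$ for some $z$. The conditional probability that at least $J$ of $Z_1,\dots,Z_H$ fall outside $B\cup\{z\}$ is at most $(He^{-cL})^J\le e^{-cLJ/3}$. Since $L\gg\log n$, (3) also gives $\Pi_{\boldsymbol Y}(\sum_{j>H}W_j>n^{-2})\le e^{-H}$. If neither event occurs, then $F_1\in\mathcal F_J$. Thus, w.h.p.,
$$\Pi_{\boldsymbol Y}(F_1\notin\mathcal F_J)\le e^{-cLJ/3}+2\exp(-e^{cL/2}).$$
Both $LJ$ and $e^{cL/2}$ are of larger order than $s$, so Lemma 6 applies. ∎

### 7.7 Proof of Theorem 5

**Part (i).** If $L\ll n$, consistency follows from Theorem 3 or 4. Otherwise, pass to a subsequence along which $L\ge cn$. By (12) with $\delta=\delta_0$, condition (10) holds with $s=CL$.

Let $\Delta_J$ be the $L_1$ distance from $p_0$ to the set of mixtures $p_{F,\Sigma}$ with $F(B\cup S)=1$ for some $|S|\le J$. We claim that $\Delta_J>0$ for each $J$. If a sequence of such mixtures converged to $p_0$, then by (1) the covariance matrices would be bounded and the mixing measures tight. A subsequential limit would give $P_0=F*N(0,\Sigma)$ with $\Sigma$ positive semidefinite. By the portmanteau theorem, $F$ would have at most $J$ support points outside the closed set $B$. This contradicts the hypothesis.

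If the posterior were consistent, there would be $\epsilon_n\to0$ with $\Pi(d_H(p_1,p_0)\le\epsilon_n\mid\boldsymbol X)\to1$ in probability. Let $J\to\infty$ so slowly that $\Delta_J>2\epsilon_n+2n^{-2}$. The events $\{d_H(p_1,p_0)\le\epsilon_n\}$ and $\{F_1\in\mathcal F_J\}$ are then disjoint, which contradicts Proposition 11.

**Part (ii).** Fix a matrix $\Sigma_0$ that satisfies the condition on $G$ in Definition 2. By (1), there is $C_0\ge\|\Sigma_0\|$ such that $p_0\ge\phi_{\Sigma_0}/2$ and $d_H(p_{F,\Sigma},p_0)\le1/10$ together imply $\|\Sigma\|\le C_0$.

*Construction.* Along a subsequence indexed by $k$, with effective sample sizes $\nu(k)$, set
$$w_k=\frac1{\nu(k)\log\nu(k)},\qquad R_k=\Big\lceil4\sqrt{dC_0\log\nu(k)}\Big\rceil,\qquad m_k=1+\sum_{l<k}R_l.$$
If $\xi\sim N(0,\Sigma)$ with $\|\Sigma\|\le C_0$, then $\mathbb P(\|\xi\|>R_k/2)\le2d\,\nu(k)^{-2}\ll w_k$. Choose the subsequence so sparse that
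$$w_1\le\tfrac14,\qquad w_{k+1}R_{k+1}^2\le w_k/2,\qquad m_k\ll R_k,\qquad R_{k-1}^{a_1}\le\log\nu(k).$$
Let $\mu_k$ be uniform on the $R_k$ points $je_1$ with $2R_k<j\le3R_k$. Define
$$F_0=\Big(1-\sum_kw_k\Big)\delta_0+\sum_kw_k\mu_k,\qquad p_0=p_{F_0,\Sigma_0},$$
where $\delta_0$ denotes the point mass at the origin. Then $p_0\ge\phi_{\Sigma_0}/2$. For $3R_{k-1}\le x<3R_k$ we have $F_0(\|z\|>x)\le2w_k\lesssim e^{-cx^2}$, so $p_0$ is supersmooth.

*Prior mass.* At stage $k$, let $F'=\sum_{j\le m_k}v_j\delta_{z_j}$, with $z_1=0$, be the normalized restriction of $F_0$ to the origin and the first $k-1$ blocks. With $\delta=1/\nu$, consider the event
$$W_j\ge(1-\delta^2)v_j\ \text{ and }\ \|Z_j-z_j\|\le\delta\quad(j\le m_k),\qquad\|\Sigma_1-\Sigma_0\|\le\delta.$$
By (7), (11) and (13), its $\Pi_{\boldsymbol Y}$-probability is at least $e^{-Cm_k\lambda}$ w.h.p. On this event the log-sum inequality gives $\mathrm{KL}(p_{F',\Sigma_0};p_1)\lesssim\delta^2$. Also, $W_1\ge1/4$ gives $\mathrm{KL}(\phi_{\Sigma_0}(\cdot-z);p_1)\lesssim1+\|z\|^2$ for every $z$. By convexity,
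$$\mathrm{KL}(p_0;p_1)\lesssim\delta^2+\sum_{l\ge k}w_lR_l^2\lesssim1/\nu.$$
Hence (10) holds with $s=Cm_k\lambda\lesssim n$. Since $\lambda\asymp L$, Proposition 11 applies with $J=\lceil\sqrt{m_kR_k}\rceil$, and $J\ll R_k$.

*Separation.* Suppose that $F\in\mathcal F_J$, with associated set $S$, and that $d_H(p_{F,\Sigma},p_0)\le\sqrt{w_k}/10$. Then $\|\Sigma\|\le C_0$. For large $k$ we have $P_0(\|x\|>R_k)\le3w_k$, so (1) gives $F(\|z\|>R_k)\le13w_k$. Let $r=10\sqrt{dC_0}$ and
$$E=\{x:\ \|x\|>3R_k/2,\ \operatorname{dist}(x,S)>r\}.$$
The part of $F$ on $\{\|z\|\le R_k\}\supset B$ contributes $o(w_k)$ to $P_{F,\Sigma}(E)$. The points of $S$ outside that ball contribute at most $13w_k/100$, by Chebyshev's inequality. The rest contributes at most $n^{-2}\ll w_k$. So $P_{F,\Sigma}(E)\le w_k/4$ for large $k$.

On the other hand, $p_{\mu_k,\Sigma_0}\lesssim1/R_k$, and the $r$-neighborhood of $S$ has volume $O(J)$. Therefore $P_0(E)\ge w_k(1-o(1)-CJ/R_k)\ge w_k/2$. It follows that $d_H(p_{F,\Sigma},p_0)\ge(2^{-1/2}-1/2)\sqrt{w_k}>\sqrt{w_k}/10$, a contradiction. The event in (ii) is thus eventually contained in $\{F_1\notin\mathcal F_J\}$.

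**Part (iii).** Let $p_0(x)=\prod_jg(x_j)$, where $\phi$ is the standard normal density and
$$g(x)=\phi(x)\Big(1+\frac12\sum_{l\ge1}l^{-2}2^{-l\beta}\sin(2^lx)\Big).$$
The series is odd and the bracket is at least $1-\pi^2/12>0$, so $g$ is a density. The derivatives of the bracket up to order $\underline\beta$ are bounded and Hölder continuous of order $\beta-\underline\beta$. Since $\phi_I(x+y)\le\phi_I(x)e^{\|x\|^2/16+4\|y\|^2}$, the conditions of Section 3.2 hold with $\Psi(x)=C\phi_I(x)e^{\|x\|^2/8}$, $c_0=5$ and $\varepsilon=\beta$. Thus $p_0$ is $\beta$-smooth.

For $a,b>0$,
$$\int\sin(ax)\sin(bx)\phi(x)\,dx=\tfrac12\big(e^{-(a-b)^2/2}-e^{-(a+b)^2/2}\big)\ge0.$$
Hence $|\hat g(2^l)|\ge l^{-2}2^{-l\beta}/5$, and Lemma 12 applies with $\gamma=\beta$.

By Section 5.1 and the assumption on the sample sizes, (10) holds with $s\ll n$ and $s/L\le\nu^{d/(2\beta+d)}(\log\nu)^{K_0}$ for a constant $K_0$. Proposition 11 therefore applies with $J=\lceil\nu^{d/(2\beta+d)}(\log\nu)^{K_0+1}\rceil$.

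Suppose that $F\in\mathcal F_J$, with associated set $S$, and that $d_H(p_{F,\Sigma},p_0)\le\nu^{-\beta/(2\beta+d)}(\log\nu)^{-K}$. Lemma 12 gives
$$\sqrt{\operatorname{tr}\Sigma}\le h:=C\nu^{-1/(2\beta+d)}(\log\nu)^{1/2+(2-K)/\beta}.$$
Choose $K$ so large that $J(h\log\nu)^d\to0$. Let $E$ be the unit ball centered at $4e_1$, with the $(h\log\nu)$-neighborhood of $S$ removed. The removed volume tends to zero, so $P_0(E)\ge c$. Eventually $E$ is at distance at least $h\log\nu$ from $B\cup S$, and Chebyshev's inequality gives $P_{F,\Sigma}(E)\le(\log\nu)^{-2}+n^{-2}$. For large $n$ this contradicts the assumed bound on $d_H$. The event in (iii) is thus eventually contained in $\{F_1\notin\mathcal F_J\}$, which completes the proof. ∎
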